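\documentclass[a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ros}{\mathrm{ros}}
\newcommand{\dyn}{\mathrm{dyn}}
\newcommand{\Eff}{\mathrm{Eff}}

\title{The Price of the Weber Point in Congested Logistic Networks\\ with Rostered or Dispatched Trucks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A center supplies warehouses by $N$ trucks, which queue for loading and unloading. Lange and Daduna proved that the Weber point is the best location for the center when all trucks are routed at random. We ask how good this location is when the fleet is operated optimally, and determine the worst case for large fleets exactly.
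(i) If trucks are assigned to warehouses by a roster, the Weber point guarantees the fraction $0.7776\ldots$ of the throughput of the best location, and no more.
(ii) Under arbitrary state-dependent dispatching the sharp fraction is $0.8332\ldots$.
(iii) No location rule that ignores the service capacities guarantees more than $7/8$ under such dispatching.
(iv) In terms of fleet size, the loss at the Weber point is unbounded.
\end{abstract}
\underline{Keywords}: Weber problem, closed queueing network, dedicated trucks, dynamic dispatching, Erlang loss formula, worst-case analysis.

\section{Introduction}
We study whether the location of a facility can be decided before anything is known about its operation. Lange and Daduna \cite{LD} gave a positive answer for a star-shaped network in which trucks circulate between a center and several warehouses. The point that minimizes the demand-weighted distance, the Weber point, maximizes the throughput for every fleet size and all loading and unloading capacities.

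In their theorem every truck draws its next destination from the same distribution. An operator can do better, by dedicating trucks to warehouses or by watching the queues. The Weber point then ceases to be optimal, and we ask how much is lost by building there anyway. Our contributions are:\\
\textbf{(i)} the exact asymptotic worst-case loss when trucks follow a roster,\\
\textbf{(ii)} the exact asymptotic worst-case loss when dispatching is unrestricted,\\
\textbf{(iii)} a bound for every other rule that uses only positions, demands and fleet size, and\\
\textbf{(iv)} networks in which two trucks suffice at the best location, while arbitrarily many are needed at the Weber point.

\textbf{Structure of the paper.} Section \ref{s:lit} reviews earlier work and Section \ref{s:prob} explains the problem by an example. Section \ref{s:main} contains the model and the results, which are illustrated in Section \ref{s:num}. Section \ref{s:concl} lists open questions. The known facts we use are in Appendix \ref{s:pre}, and the proofs are in Appendix \ref{s:proofs}.\\
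\textbf{Conventions:} $\N=\{0,1,\dots\}$. The letter $C$ denotes absolute constants. Erlang's loss formula is $B(n,L)=(L^n/n!)/\sum_{i=0}^nL^i/i!$. Sequences indexed by a number of trucks are extended to real arguments by linear interpolation.

\section{Literature review}\label{s:lit}
\underline{Location under congestion} is surveyed in \cite{BK}. For location-routing problems, Salhi and Rand \cite{SR} showed that choosing the location first can be suboptimal. The closest work is \cite{LD}. We know of no bound for the Weber point in that model under optimized scheduling.

\underline{Individual routes in closed networks.} Tripathi and Woodside \cite{TW} proved that a weighted throughput is maximized by giving each customer a fixed route. Remark \ref{r:vertex} is their observation. Dowdy et al.\ \cite{DCKT} compare a multi-class network with its single-class aggregate. Neither paper involves a location decision.

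\underline{Guarantees from Erlang's formula.} Levi and Radovanovi\'c \cite{LR} compare a simple policy with a fluid bound by means of $B(n,L)$. The constant $15/19=1-B(3,2)$ is the guarantee for static pricing of reusable resources \cite{BES,ES}. It is the minimum of $1-B(L+1,L)$ over integers $L$. Our roster constant is the minimum of the interpolated expression over real $L$.

\underline{Control of many coupled units.} Replacing a hard resource constraint by a constraint on the mean goes back to Whittle \cite{Wh}, and is applied to hub-and-spoke networks in \cite{BBC}. Steering a real system by a simulated relaxed one is an idea from \cite{HXCW}. We use both devices. Our problem for one warehouse is a lost-sales inventory problem. There the link between base-stock policies and Erlang's formula is due to Karush \cite{Ka}. That random lead times can be exploited to beat base-stock policies was shown, for backlogging, in \cite{SW}.

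\section{Problem description and classification}\label{s:prob}
\underline{Problem setting.} A truck is loaded at the center, drives to one warehouse, is unloaded there and drives back. Deliveries must be made in prescribed proportions. Example 3.1 of \cite{LD} names two ways to achieve this: dedicate trucks to warehouses, or let all trucks run through the same cycle of destinations. Section 4.5 of \cite{LD} concludes that the optimal location does not depend on the choice. This holds for a common cycle, but it fails for dedicated trucks.

\begin{ex}
Two warehouses lie half an hour apart and each needs one load per hour. Warehouse 2 has one dock with mean unloading time one hour. All other handling times are negligible. Both sites are Weber points.

With the center at warehouse 2, one truck per warehouse meets the demand, and no truck ever waits. With the center at warehouse 3, any $n$ trucks shuttling to warehouse 2 deliver $1-B(n,1)$ loads per hour. This is $0.8$ for $n=2$, and less than $1$ for every $n$. A slight increase of the demand at warehouse 3 makes the bad site the only Weber point.
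\end{ex}

A nearby dock can be kept busy without a queue, while a distant one needs waiting trucks as a buffer. Random routing makes no use of this advantage.

\underline{Classification.} We distinguish three modes of operation: \emph{random routing} as in \cite{LD}, \emph{rosters}, which are fixed in advance, and \emph{dynamic dispatching}, which may react to the state of the network. Within each mode we compare the Weber point with the best location.

\section{Model and main results}\label{s:main}
\subsection{Details of problem statement}
\underline{The network.} Warehouse $j\in\{2,\dots,J\}$ lies at $a_j\in\R^2$ and has the share $\rho_j>0$ of the total demand. The center, station $1$, lies at $x\in\R^2$, at Euclidean distance $d_j(x)$ from $a_j$. Station $j\in\{1,\dots,J\}$ has $s_j$ docks with exponential service of rate $\mu_j$ and serves in order of arrival. Each drive to or from warehouse $j$ takes an exponential time with mean $d_j(x)$. All these times are independent. There are $N$ trucks, and loaded trucks may be parked at the center.

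A \emph{Weber point} $x^*$ minimizes $\sum_j\rho_jd_j(x)$. Without waiting, a round trip to $j$ has mean duration
\[c_j(x)=\mu_1^{-1}+2d_j(x)+\mu_j^{-1}.\]

\underline{Dynamic dispatching.} A \emph{policy} decides when a loaded truck leaves the center and where it goes. It may use the whole past and may randomize. Let $A_j(T)$ count the unloadings at $j$ up to time $T$, and put
\[TH^{\dyn}(N;x)=\sup_{\text{policies}}\ \min_j\ \liminf_{T\to\infty}\frac{EA_j(T)}{\rho_jT}.\]

\underline{Rosters.} An \emph{allocation} is a vector $n\in\N^{J-1}$ with $\sum_jn_j\le N$. Under it $n_j$ trucks shuttle to warehouse $j$, at a stationary delivery rate $\lambda_j(n)$. A \emph{roster} uses allocations in turn, over long periods and with fixed time shares. Its delivery vector $\lambda$ is the corresponding convex combination of the vectors $\lambda(n)$. Put
\[TH^{\ros}(N;x)=\max_{\text{rosters}}\ \min_j\ \lambda_j/\rho_j.\]
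Slowly growing periods realize any roster by a policy, so $TH^{\ros}\le TH^{\dyn}$.

\begin{rem}\label{r:vertex}
Let each truck have its own routing probabilities, or its own cyclic tour. The stationary weights \eqref{e:pf} are linear in the visit frequencies of each truck. Hence the stationary law is a mixture of the laws of allocations, and the delivery vector is that of a roster. So rosters cover all schedules considered in \cite{LD}.
\end{rem}

\underline{The efficiency of the Weber point.} For $\bullet\in\{\ros,\dyn\}$ define
\[\Eff^\bullet(N)=\inf\frac{TH^\bullet(N;x^*)}{\sup_yTH^\bullet(N;y)},\]
where the infimum runs over all networks and their Weber points. For random routing the corresponding number is $1$ by \cite[Theorem 4.4]{LD}. Our guarantees are proved relative to
\begin{equation}\label{e:fluid}
\Lambda=\min\Big\{\frac{N}{\sum_j\rho_jc_j(x^*)},\ s_1\mu_1,\ \min_{j\ge2}\frac{s_j\mu_j}{\rho_j}\Big\}.
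\end{equation}

\begin{lem}\label{l:fluid}
$TH^{\dyn}(N;y)\le\Lambda$ for every $y\in\R^2$.
\end{lem}

\subsection{Main results}
The two constants are
\begin{align*}
\gamma_{\ros}&=1-\max_{1\le L\le2}\frac{4L^2(L+3)}{(L^2+2L+2)(L^3+3L^2+6L+6)}=0.7776\ldots,\\
\gamma_{\dyn}&=1-\max_{0.9\le\ell\le1}\psi(\ell)=0.8332\ldots,\quad\text{where}\\
\psi(\ell)&=\frac{2\ell(1+9\ell+2\ell^2)}{12+34\ell+42\ell^2+39\ell^3+15\ell^4+2\ell^5}.
\end{align*}
The maxima lie near $L=1.50$ and $\ell=0.97$. Inserting $L=3/2$ and $\ell=1$ shows that $\gamma_{\ros}\le1-432/1943<7/9$ and $\gamma_{\dyn}\le5/6$.

\begin{theorem}\label{t:ros}
Every network satisfies
\[TH^{\ros}(N;x^*)\ge\gamma_{\ros}\,(1-6/\sqrt N)\,\Lambda.\]
If loading is ample, that is $s_1\ge N$, then $TH^{\ros}(N;x^*)\ge\gamma_{\ros}\Lambda$. The constant is sharp:
\[\lim_{N\to\infty}\Eff^{\ros}(N)=\gamma_{\ros}.\]
\end{theorem}

\begin{theorem}\label{t:dyn}
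Every network satisfies
\[TH^{\dyn}(N;x^*)\ge\gamma_{\dyn}\,(1-CN^{-1/3})\,\Lambda.\]
The constant is sharp:
\[\lim_{N\to\infty}\Eff^{\dyn}(N)=\gamma_{\dyn}.\]
\end{theorem}

Most of this loss is incurred by any location chosen without knowledge of the capacities.

\begin{theorem}\label{t:rule}
For every $N\ge6$ there are positions and demands with the following property. For every $x\in\R^2$ there are capacities $(s_j,\mu_j)$ such that
\[TH^{\dyn}(N;x)\le(7/8+C/N)\sup_yTH^{\dyn}(N;y).\]
\end{theorem}

The second objective in \cite{LD} is the least number of trucks that meets a given demand. For this objective no guarantee exists.

\begin{theorem}\label{t:fleet}
For every $M\ge1$ there is a network with two warehouses whose demands are met exactly by two dedicated trucks from a suitable location, but by no policy with $M$ trucks from the unique Weber point.
\end{theorem}

\begin{rem}
\textbf{(i)} The efficiency is not monotone in the freedom of the operator. In the three modes it is $1$, $0.7776\ldots$ and $0.8332\ldots$.\\
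\textbf{(ii)} The networks that prove sharpness have a unique Weber point and allow any $s_1\ge1$. At the better location they use one fixed allocation.
\end{rem}

\subsection{Analysis of a single warehouse}\label{s:single}
\underline{Dedicated trucks.} Let $\beta(L)$ be the interpolated value of $n\mapsto B(n,L)$ at $n=1+L$. With $m=\lfloor L\rfloor$,
\[\beta(L)=(m+1-L)B(m+1,L)+(L-m)B(m+2,L).\]

\begin{lem}\label{l:beta}
$\max_{L\ge0}\beta(L)=1-\gamma_{\ros}$.
\end{lem}

\begin{lem}\label{l:loop}
Let $f(n)$ be the throughput of $n$ trucks that alternate between $s$ docks of rate $\mu$ and an infinite-server delay of mean $t>0$. Then
\[f\big(D(t+\mu^{-1})\big)\ge\gamma_{\ros}D\qquad\text{for }0\le D\le s\mu.\]
\end{lem}

\underline{Dispatched trucks.} Consider one dock of rate $1$ at distance $\ell$ from an unlimited supply of loaded trucks. Its state is $(i,q)$, with $i$ trucks on the way out and $q$ trucks at the warehouse. Let $\iota$ be the expected fraction of time with $q=0$, and $W$ the expected time average of the number $(q-1)^+$ of waiting trucks.

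The \emph{threshold policy} $P(k_0,k_1,\dots)$ raises $i$ to $k_q$ whenever $i<k_q$. Thresholds that are not listed are $0$. We use only policies with $k_0\le13$ and $k_{q+1}\le(k_q-1)^+$. After the start they dispatch only at the end of an unloading, and they keep $i+q\le k_0$.

A policy for distance $\ell'$ can be \emph{transferred} to a distance $\ell<\ell'$ without changing $\iota$ and $W$. To do so, postpone each departure, with probability $1-\ell/\ell'$, by an exponential time of mean $\ell'$. Postponement and drive together are then exponential with mean $\ell'$. No truck is used during the postponement. A \emph{mixture} chooses one of two policies at random at time $0$, which averages $\iota$ and $W$.

\begin{lem}\label{l:primal}
For every $\ell\in[0,12]$ some mixture of threshold policies, possibly transferred from a distance $\ell'\ge1$, satisfies
\[\iota\le1-\gamma_{\dyn}\qquad\text{and}\qquad W\le(1-\gamma_{\dyn})(1+2\ell).\]
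\end{lem}

For the converse put $r=1/\ell$ and
\begin{equation}\label{e:dual}
\begin{split}
&\zeta=\frac{(r-1)(4r+1)}{2r^3+14r^2+7r+1},\qquad z=-1-(1+r)\zeta,\\
&g=1+\zeta,\qquad \eta=g-2rz.
\end{split}
\end{equation}
Substitution gives $g/(\eta+1+2\ell)=\psi(\ell)$. For $\ell=1$ we have $g=1$ and $\eta=3$.

\begin{lem}\label{l:dual}
Let $0.9\le\ell\le1$. Under every policy, the averages over $[0,T]$ satisfy $W+\eta\iota\ge g-C/T$.
\end{lem}

\subsection{Discussion of the modeling assumptions}
\underline{Distances.} The guarantees use only that $x^*$ minimizes $\sum_j\rho_jd_j$. They hold for any distance function and any set of admissible sites.\\
\underline{Travel times.} The rates $\lambda(n)$ depend only on the mean travel times. So Theorem \ref{t:ros} holds for general travel time distributions, including deterministic ones. Theorem \ref{t:dyn} is proved only for exponential travel times.

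\section{Numerical example and discussion}\label{s:num}
\underline{Numerical example.} One town has $20$ warehouses, each with one dock, mean unloading time one hour and a demand of one load per hour. A second town, $45$ minutes away, needs $22$ loads per hour and is the Weber point. All other handling times are negligible.

From the first town, $20+33=53$ dedicated trucks meet the whole demand. From the Weber point, one of the $20$ warehouses receives on average at most $2.65$ of these trucks. The best roster then achieves the fraction
\[1-0.35\,B(2,1.5)-0.65\,B(3,1.5)\approx0.804\]
of the demand, and no finite fleet meets it fully.

\underline{Managerial insight.} For a large fleet, building at the Weber point costs at most about $22\%$ of the throughput under rosters and about $17\%$ under dynamic dispatching. If demands are firm and some docks work close to capacity, these docks should enter the location decision.

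\section{Conclusion and directions of further research}\label{s:concl}
The separation of location and operation found in \cite{LD} depends on random routing. Under optimal operation it survives up to a constant factor in throughput, and it fails for the fleet size.

Three questions remain open. We have not determined $\Eff^\bullet(N)$ for small $N$. We do not know the dynamic constant for other travel time distributions. Finally, Theorems \ref{t:dyn} and \ref{t:rule} only place the best asymptotic guarantee of a rule that ignores capacities between $0.8332$ and $0.875$.

\appendix
\section{Appendix}
\subsection{Prerequisites from queueing network theory}\label{s:pre}
\textbf{Product form} \cite{BCMP,Ke}. Regard lanes as stations with infinitely many servers. Let truck $i$ need mean service time $t_{il}$ per round trip at station $l$. The stationary probability that each truck $i$ is at station $l(i)$ equals
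\begin{equation}\label{e:pf}
G^{-1}\prod_it_{i,l(i)}\prod_lh_l(X_l),\qquad h_l(k)=\frac{k!}{\prod_{m=1}^k\min(m,s_l)},
\end{equation}
where $X_l$ counts the trucks at $l$. For an allocation, $\lambda_j(n)=n_jG(n-e_j)/G(n)$, where $e_j$ is the $j$-th unit vector.

\textbf{Concavity} \cite{SY}. The throughput of a single-class closed network of multi-server and infinite-server stations is nondecreasing and concave in the population $n\in\N$.

\textbf{Log-concavity} \cite{Wa}. Call an $\N$-valued variable $K$ \emph{ultra log-concave} if $k!\,P(K=k)$ is log-concave without internal zeros. Sums of independent ultra log-concave variables are ultra log-concave.

\subsection{Proofs}\label{s:proofs}
\begin{proof}[Proof of Lemma \ref{l:fluid}]
At each stage of a round trip, the expected total time in service during $[0,T]$ equals the mean service time multiplied by the expected number of completions. The numbers of completions at successive stages differ by at most $N$. Hence, as $T\to\infty$,
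\[\sum_jc_j(y)EA_j(T)\le NT+O(1),\qquad\sum_jEA_j(T)\le s_1\mu_1T+O(1),\]
and $EA_j(T)\le s_j\mu_jT$. Finally $\sum_j\rho_jc_j(y)\ge\sum_j\rho_jc_j(x^*)$.
\end{proof}

\subsubsection{The guarantee for rosters}
\begin{proof}[Proof of Lemma \ref{l:beta}]
Write $B(n,L)=L^n/S_n$, where $S_0=1$ and $S_n=L^n+nS_{n-1}$. For $m=0,1,2,3$ the function $\beta$ equals
\[\frac{2L}{S_1S_2},\quad\frac{4L^2(L+3)}{S_2S_3},\quad\frac{6L^3(L^2+6L+12)}{S_3S_4},\quad\frac{8L^4(L^3+9L^2+36L+60)}{S_4S_5}.\]
The maximum of the second expression on $[1,2]$ is $1-\gamma_{\ros}>2/9$. So it suffices to show $\beta\le2/9$ for $m\ne1$. For $m\le3$ let $\Delta$ be the denominator minus $9/2$ times the numerator.

For $m=0$, the bound $L^3\ge\frac43L-\frac{16}{27}$ gives
\[\Delta=L^3+3L^2-5L+2\ge3L^2-\tfrac{11}3L+\tfrac{38}{27}>0.\]
For $m=2$ and $L=2+t$,
\[\Delta=(336-416t+360t^2)+1092t^3+658t^4+171t^5+21t^6+t^7>0.\]
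For $m=3$,
\begin{align*}
\Delta={}&62928+46881(L-3)+(L-3)^2\big(L^7+15L^6+97L^5+347L^4\\
&+657L^3+579L^2+1401L+8955\big)>0.
\end{align*}

Let $m\ge4$. The function $I_n(L)=1/B(n,L)=\sum_{i=0}^n\frac{n!}{(n-i)!}L^{-i}$ is convex. It satisfies $I_n'=(1-n/L)I_n-1$, so $I_n(L)\ge I_n(n)+n-L$. The numbers $I_n(n)$ increase termwise with $n$, and $I_5(5)>3.51$, $I_6(6)>3.77$. With $c=m+1-L\in(0,1]$ we obtain
\[\beta(L)\le\frac{c}{3.51+c}+\frac{1-c}{4.77+c}<\frac29.\]
The last inequality is equivalent to $2c^2-3.78c+1.8954>0$, and this quadratic has negative discriminant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:loop}]
Since $f$ is concave and $f(0)=0$, it suffices to treat $D=s\mu$. The argument of $f$ is then $s+L$ with $L=s\mu t$.

Take $s+m$ trucks, $m\in\N$, and let $Y$ be the number in the delay. All docks are busy while $Y\le m$. Hence $P(Y=y)$ is proportional to $L^y/y!$ for $y\le m+1$, and
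\[t\,f(s+m)=EY\ge E(Y\mid Y\le m+1)=L\big(1-B(m+1,L)\big).\]
Interpolation gives $f(s+L)\ge s\mu(1-\beta(L))$. Now apply Lemma \ref{l:beta}.
\end{proof}

To control the queue at the center, put $\kappa=s_1\mu_1$ and add to each round trip a \emph{rest}, that is, an infinite-server delay of mean $R/\kappa$. Given which trucks are resting, \eqref{e:pf} is the law of a smaller allocation without rests. So an allocation with rests has the delivery vector of a roster. Let $f_j(n_j)$ be the throughput of $n_j$ trucks shuttling to $j$, with rests, if loading were ample.

\begin{lem}\label{l:center}
Let $R>0$ and $\sum_jf_j(n_j)\le8\kappa/9$. Then the delivery rates of the allocation $n$ with rests satisfy $\lambda_j\ge f_j(n_j)/(1+8/R)$.
\end{lem}
\begin{proof}
Let $n_j\ge1$ and $h=h_1$, and let $K$ be the number of trucks at the center. Write $E_n$ for the stationary expectation under ample loading, where the loops of different warehouses are independent. The actual law arises from this one by reweighting with $h(K)$. Therefore
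\[f_j(n_j)/\lambda_j=E_nh(K)\big/E_{n-e_j}h(K).\]

Under ample loading, let $Y$ and $Y'$ count the trucks of loop $j$ outside the warehouse, for populations $n_j$ and $n_j-1$. Comparing likelihood ratios gives $Y'\le_{st}Y\le_{st}Y'+1$. Each truck outside the warehouse is at the center independently, with a probability $p\le s_1/R$. The function $h$ is nondecreasing, and $h(k+1)/h(k)=1+(k+1-s_1)^+/s_1$. Consequently
\begin{equation}\label{e:pert}
1\le f_j(n_j)/\lambda_j\le1+R^{-1}\tilde E(K+1-s_1)^+,
\end{equation}
where the tilde refers to the actual law for $n-e_j$. The left inequality holds for every allocation. Applied to $n-e_j$, it bounds the flow through the center and gives $\tilde E\min(K,s_1)\le8s_1/9$.

Under ample loading, loop $i$ has $k$ trucks at the center with probability proportional to $\mu_1^{-k}/k!$ times a reflected convolution of log-concave sequences. So this number is ultra log-concave, and hence so is $K$. It follows that
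\[\sigma_k=\min(k+1,s_1)\,\tilde P(K=k+1)/\tilde P(K=k)\]
is nonincreasing. Also $\tilde E\sigma_K=\tilde E\min(K,s_1)$. For $k\ge s_1-1$ we get
\[s_1\tilde P(K>k)=\tilde E(\sigma_K;K\ge k)\le\tfrac89s_1\tilde P(K\ge k).\]
Thus $\tilde E(K+1-s_1)^+\le\sum_{i\ge1}(8/9)^i=8$, and \eqref{e:pert} gives the claim.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem \ref{t:ros}]
Place the center at $x^*$ and write $\gamma=\gamma_{\ros}$.

First let $s_1\ge N$ and $R=0$. By Lemma \ref{l:loop} and \eqref{e:fluid} there are reals $\nu_j\ge0$ with $f_j(\nu_j)=\gamma\Lambda\rho_j$ and $\sum_j\nu_j\le N$. Each $f_j$ is affine on $[\lfloor\nu_j\rfloor,\lfloor\nu_j\rfloor+1]$. Intersect the product of these intervals with the hyperplane on which the coordinate sum equals $\sum_j\nu_j$. Then $\nu$ is a convex combination of vertices of this polytope, and each vertex has at most one non-integer coordinate. Rounding it up gives an allocation. The resulting roster delivers at least $\gamma\Lambda\rho_j$ to each $j$.

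For general $s_1$ we may assume $N>36$. Put $R=3\sqrt N$ and $\Lambda'=\Lambda(N-2)/(N+R)$. By \eqref{e:fluid},
\[\Lambda'\sum_j\rho_j\big(c_j(x^*)+R/\kappa\big)\le N-2.\]
So there are $\nu_j$ with $f_j(\nu_j)=\gamma\Lambda'\rho_j$ and $\sum_j\nu_j\le N-2$. Repeat the rounding, now keeping both $\sum_j\nu_j$ and $\sum_jf_j(\nu_j)$ fixed. Each vertex has at most two non-integer coordinates. Rounding one up raises $f_j$ by at most $f_j(1)\le\kappa/R$. We obtain allocations with
\[\sum_jf_j(n_j)\le\gamma\kappa+2\kappa/R\le8\kappa/9.\]
Lemma \ref{l:center} now yields
\[TH^{\ros}(N;x^*)\ge\frac{\gamma\Lambda'}{1+8/R}\ge\gamma\Lambda\frac{N-2}{(\sqrt N+3)^2}\ge\gamma\Lambda\Big(1-\frac6{\sqrt N}\Big).\qedhere\]
\end{proof}

\subsubsection{Optimal dispatching to one dock}
\begin{proof}[Proof of Lemma \ref{l:dual}]
We have $1\le r\le10/9$. Hence $0\le\zeta\le\min(0.03,r-1)$ and $-1.07\le z\le-1$. For $i+q\le3$ define
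\begin{align*}
&v(i,0)=0,\qquad v(0,1)=v(1,1)=z,\qquad v(2,1)=2z/3,\\
&v(0,2)=z-\zeta,\qquad v(1,2)=z+\frac{r-(1+2r)\zeta}{1+r},\qquad v(0,3)=z+1-2\zeta.
\end{align*}
For $i+q\ge4$ let $v(i,q)$ be $0,0,\frac13,1$ for $q=0,1,2,3$, and $\frac74$ for $q\ge4$. Note that $-0.63\le v(1,2)\le0$ and $-0.13\le v(0,3)\le0$. The function $v$ is bounded and nondecreasing in $i$. We claim that
\begin{align*}
H(i,q)={}&(q-1)^++\eta1_{\{q=0\}}-g+ri\,[v(i-1,q+1)-v(i,q)]\\
&+1_{\{q>0\}}[v(i,q-1)-v(i,q)]
\end{align*}
is nonnegative.

By \eqref{e:dual}, $H$ vanishes at $(2,0)$, $(3,0)$, $(1,1)$, $(2,1)$, $(0,2)$, $(1,2)$ and $(0,3)$. Further $H(0,1)=r\zeta$ and $H(1,0)=-rz$, while $H(i,0)=-2rz$ for $i=0$ and for $i\ge4$. For the remaining states with $i+q=4$,
\begin{align*}
&H(3,1)=r-1-\zeta\ge0,&&H(2,2)\ge-0.03+\tfrac43-0.72-\tfrac13>0,\\
&H(1,3)\ge0.97+0.75-1.63>0,&&H(0,4)\ge1.97-1.88>0.
\end{align*}
For $i+q\ge5$ and $q=1$, $q=2$, $q=3$, $q\ge4$, the value $H+\zeta$ is at least $\frac13$, $\frac53$, $\frac13$, $\frac54$ respectively. This proves the claim.

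Dispatching can only increase $v$. So Dynkin's formula gives
\[Ev(i_T,q_T)-Ev(i_0,q_0)\ge T(g-W-\eta\iota),\]
and the left side is bounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:primal}]
For $\ell=0$ use $P(1)$. Let $\ell>0$ and $p_i=i/(i+\ell)$. A threshold policy regenerates whenever the dock becomes idle, and the idle period has mean $\ell/k_0$. Let $b$ be the mean busy time and $w$ the mean total waiting time per cycle. Then
\[\iota=\frac{\ell/k_0}{\ell/k_0+b},\qquad W=\frac{w}{\ell/k_0+b}.\]
An arrival that finds $q$ trucks contributes $1$ to $b$ and $q$ to $w$. The mean time per cycle with $q=1$ is $1$. Counting arrivals gives
\[\begin{array}{l|l|l}
&b-1&w\\\hline
P(1)&0&0\\
P(2)&p_1&p_1\\
P(2,1)&r&r\\
P(3,1)&p_2(1+p_1+r)&p_2(1+2p_1+r)
\end{array}\]
and, for $P(4,2)$,
\begin{align*}
b-1&=p_3\,[1+p_2+p_1p_2(2-p_1)+2r(1+p_1)],\\
w&=p_3\,[1+2p_2+p_1p_2(5-2p_1)+2r(1+2p_1)].
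\end{align*}

\emph{Case $\ell\le1.3$.} The quantity $(1+2\ell)\iota-W$ is positive for $P(1)$. It is negative for $P(3,1)$, because there $w>1.59$ and $(1+2\ell)\ell/3\le1.56$. So some mixture of two consecutive rows of the table has $W=(1+2\ell)\iota$. For the three possible pairs, solving this equation gives
\[\iota=\frac1{\frac52+\frac72\ell+\ell^2+1/\ell},\qquad\iota=\frac1{2+2\ell+2/\ell},\qquad\iota=\psi(\ell).\]
For the last pair, note that both policies satisfy $W+\eta\iota=g$. The first two values are at most $1/6$ by the inequality of arithmetic and geometric means. The denominator of $\psi$ minus six times its numerator equals
\[(\ell-1)(2\ell^4+17\ell^3+32\ell^2-34\ell-12).\]
The quartic has exactly one positive root, which lies in $(0.9,1)$. Hence $\psi\le1/6$ outside $[0.9,1]$, and $\iota\le1-\gamma_{\dyn}$ in all cases.

\emph{Case $1.3\le\ell\le12$.} The base-stock policy $P_n=P(n,n-1,\dots,1)$ has $\iota=B(n,\ell)$ and $W=n-(1+\ell)(1-\iota)$. For $P(5,3,1)$ at $\ell=3$, the balance equations give the mean times $\frac35,1,\frac87,\frac{18}{25},\frac{21}{100},\frac1{35}$ per cycle at $q=0,\dots,5$. So this policy has $\iota=420/2591$ and $W=2329/2591$.

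Each row of the next table evaluates a mixture at $\ell'$. The values are rounded up.
\[\begin{array}{ll|l|ll}
\ell_0&\ell'&\text{mixture}&\iota&W\\\hline
1.3&1.41&0.9\,P(3,1)+0.1\,P(4,2)&0.1645&0.5905\\
1.41&1.55&0.7\,P(3,1)+0.3\,P(4,2)&0.1661&0.6360\\
1.55&1.72&0.47\,P(3,1)+0.53\,P(4,2)&0.1658&0.6823\\
1.72&2.16&P(4,2)&0.1658&0.7384\\
2.16&3&0.04\,P(4,2)+0.96\,P(5,3,1)&0.1658&0.8850\\
3&3.7&0.92\,P_5+0.08\,P_6&0.1661&1.1604\\
3.7&5.25&0.4\,P_6+0.6\,P_7&0.1661&1.3879\\
5.25&12&0.25\,P_{12}+0.75\,P_{13}&0.1659&1.9057
\end{array}\]
In every row $\iota\le1/6$ and $W\le(1+2\ell_0)/6$. Since $1/6\le1-\gamma_{\dyn}$, the transferred mixture works for all $\ell\in[\ell_0,\ell']$.
\end{proof}

\subsubsection{The guarantee for dynamic dispatching}
\begin{proof}[Proof of the inequality in Theorem \ref{t:dyn}]
We may assume that $N$ is large. Write $\gamma=\gamma_{\dyn}$, $c_j=c_j(x^*)$, $\varepsilon=N^{-1/3}$ and $\Lambda'=(1-\varepsilon)\Lambda$.

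\emph{Step 1: a virtual system with unlimited supply.} Each dock of each warehouse $j$ forms an independent module with its own queue. If $\mu_jc_j<25$, then $\ell=\mu_jd_j(x^*)<12$, and the module follows Lemma \ref{l:primal} with time unit $1/\mu_j$. Otherwise it dispatches as a Poisson process of rate $\gamma\mu_j$, which gives $W=\gamma^2/(1-\gamma)\le25/6$. In both cases the utilization $u_j$ and the mean number waiting $W_j$ satisfy
\begin{equation}\label{e:module}
u_j\ge\gamma,\qquad W_j\le(1-\gamma)\mu_jc_j.
\end{equation}
Each virtual truck that departs for $j$ is \emph{marked}, independently, with probability
\[\varphi_j=\frac{\gamma\Lambda'\rho_j}{s_j\mu_ju_j}\le\frac{\Lambda'\rho_j}{s_j\mu_j}\le1.\]
So marked trucks depart for $j$ at rate $\gamma\Lambda'\rho_j$. Unmarked trucks vanish after unloading. Marked trucks drive back, queue at $s_1$ virtual loading docks, and vanish after loading. Let $M$ be the stationary number of marked trucks.

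\emph{Step 2: $P(M>N-13)\le C\varepsilon$.} Couple the virtual center with an ample one that has the same input. This gives $M=M^\infty+Z$, where $M^\infty$ is the count under ample loading, $Z\ge0$, and $EZ$ is the mean number waiting at the center. Little's law and \eqref{e:module} give
\[EM^\infty=\sum_js_j\varphi_j(W_j+\mu_jc_ju_j)\le\sum_j\Lambda'\rho_jc_j\le(1-\varepsilon)N.\]

The modules contribute independently to $M^\infty$. A Poisson module contributes a thinning of the sum of a Poisson variable and an independent geometric variable of mean at most $5$. A threshold module contributes a $\varphi_j$-thinning of a count dominated by $13$ plus a Poisson variable of mean $25$. This contribution has second moment at most $C\varphi_j$ and mean at least $\gamma\varphi_j$. In both cases the variance is at most $C$ times the mean. Hence $\operatorname{Var}M^\infty\le CN$.

The marks do not influence the modules, so they may be attached to the potential service completions of the docks. The input of the center is therefore a substream of a Poisson stream of rate
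\[\sum_js_j\mu_j\varphi_j\le\Lambda'\le(1-\varepsilon)s_1\mu_1.\]
Comparison with the $M/M/s_1$ queue shows that the center is stable and that $EZ\le1/\varepsilon$. The inequalities of Chebyshev and Markov now give $P(M>N-13)\le C/(\varepsilon^2N)=C\varepsilon$.

\emph{Step 3: the real policy.} Once all real trucks are loaded and parked, the dispatcher starts the virtual system. Whenever a marked truck departs, a parked truck is sent to the same warehouse as its \emph{partner}. If no truck is parked, the order is lost. A partnership ends when the real truck is parked again.

The simulation can be run so that no real truck falls behind its partner. Consider a station or lane that contains both members of exactly $m$ pairs. The total departure rate of these $m$ virtual trucks is at most the service rate of the real station with $m$ trucks. So it is at most the current real departure rate. The dispatcher generates these virtual departures by thinning the observed real ones. Real trucks within a station are interchangeable, so they can be relabeled to make the departing two trucks partners. All other virtual events are generated by independent randomization.

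The virtual system then has its prescribed transition rates, and the number of real trucks in use never exceeds the number of marked trucks.

At most $13$ orders occur at one time, so orders are lost only when more than $N-13$ marked trucks are present. In every state, a module of warehouse $j$ issues marked orders at rate at most $C\mu_j\varphi_j$. Here we use that postponements have mean at least $1/\mu_j$. By Step 2, orders for $j$ are lost at a long-run rate of at most $Cs_j\mu_j\varphi_j\varepsilon\le C\Lambda'\rho_j\varepsilon$. All other orders are delivered. So warehouse $j$ is served at rate at least $\gamma(1-C\varepsilon)\Lambda\rho_j$.
\end{proof}

\subsubsection{Worst-case networks}
\begin{proof}[Proof of sharpness in Theorems \ref{t:ros} and \ref{t:dyn}]
The inequalities already proved and Lemma \ref{l:fluid} give $\liminf_N\Eff^\bullet(N)\ge\gamma_\bullet$.

For the converse fix $\ell>0$, and let $k$ be the largest integer with $k+2\ell(k+1)<N$. Then $N/k\to1+2\ell$ as $N\to\infty$. Put $k$ \emph{small} warehouses at a point $a$, each with demand $1$ and one dock of rate $1$. At distance $\ell$ from $a$ put one warehouse with demand $k+1$ and $N$ docks. Its mean unloading time $\tau>0$ is defined by $(k+1)(2\ell+\tau)=N-k$. This warehouse has more than half of the demand, so its site is the unique Weber point.

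For fixed $N$ we let $\mu_1\to\infty$. By \eqref{e:pf}, the finitely many vectors $\lambda(n)$ converge to those of independent loops without loading time. With the center at $a$, the allocation $(1,\dots,1,N-k)$ then delivers exactly the demands. It remains to bound the fraction $\theta$ of the demands that can be delivered from the Weber point.

\emph{Rosters.} Some small warehouse receives at most $N/k$ trucks on average. By concavity, $\theta$ is at most the interpolated value of $1-B(\cdot,2\ell)$ at $N/k$. This tends to $1-\beta(2\ell)$. Choose $2\ell$ to maximize $\beta$.

\emph{Policies.} Let $\ell$ maximize $\psi$ on $[0.9,1]$. Over $[0,T]$, a small warehouse and its two lanes hold on average $W+(1+2\ell)(1-\iota)+o(1)$ trucks. Also $1-\iota\ge\theta-o(1)$. Lemma \ref{l:dual} gives
\[N/k\ge g-\eta(1-\theta)+(1+2\ell)\theta.\]
As $N\to\infty$ this yields $\limsup\theta\le1-g/(\eta+1+2\ell)=\gamma_{\dyn}$.
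\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rule}]
Let $k=\lfloor(N-1)/5\rfloor$. Put $k$ warehouses at each of two points at distance $1$, all with equal demand. Given $x$, name the points $a$ and $a'$ so that $\delta=|x-a|\ge1/2$.

Give each warehouse at $a$ one dock of rate $\mu=1/\delta\le2$. Give each warehouse at $a'$ exactly $N$ docks, with mean unloading time $\tau$ defined by $k\mu(2+\tau)=N-k$. Then $\tau>0$, because $N-k>4k$.

With the center at $a$, assign one truck to each warehouse there and spread the others evenly by a roster. As $\mu_1\to\infty$, every delivery rate tends to $\mu$.

With the center at $x$, suppose that a policy serves every warehouse at rate at least $\theta\mu$. Apply Lemma \ref{l:dual} with $\ell=\mu\delta=1$. Each warehouse at $a$, together with its lanes, holds on average at least $(3\theta-2)+3\theta$ trucks. Since $|x-a'|\ge1-\delta$, the warehouses at $a'$ and their lanes together hold at least
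\[k\theta\mu(2-2\delta+\tau)=\theta(N-3k)\]
trucks. The total is at most $N$. Hence $\theta\le(N+2k)/(N+3k)\le7/8+C/N$. Now take $\mu_1$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fleet}]
Put $\varepsilon=B(M,1/4)\le1/5$ and $|a_2-a_3|=1/4$. Let $s_1=2$ and $s_2=s_3=1$. Let the mean service times at stations $1,2,3$ be $\varepsilon$, $1$ and $\frac12-\varepsilon$. The demands are $D_2=1/(1+\varepsilon)$ and $D_3=1$, so $a_3$ is the unique Weber point.

With the center at $a_2$ and one truck per warehouse, no truck ever waits. The mean round trips are $1+\varepsilon$ and $1$, so the demands are met exactly.

With the center at $a_3$ and $M$ trucks, take any policy. Let $\pi_q$ be the expected fraction of $[0,T]$ with $q$ trucks at warehouse 2. In that state arrivals occur at rate at most $4(M-q)$. Counting level crossings gives $\pi_{q+1}\le4(M-q)\pi_q+1/T$. Therefore
\[1\le\pi_0\sum_{q=0}^M\frac{M!\,4^q}{(M-q)!}+o(1)=\frac{\pi_0}{\varepsilon}+o(1).\]
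So warehouse 2 is served at rate at most $1-\varepsilon<D_2$.
\end{proof}

\end{document}
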